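# Completing Gerber's Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a representation of $n$ uniform bits, and let $Y_\rho^n$ be those bits observed through a binary symmetric channel of correlation $\rho$. Mrs. Gerber's Lemma and its Rényi analogues compare the information in $W$ about $Y_\rho^n$ at two values of $\rho$. We determine, up to uniform limits, all functions of $\rho$ that this information per letter can equal. For mutual information and for Arimoto information of every order $1<\beta\le2$, the only constraint is that an explicit *effective bias*, read from the slope of the curve, is nondecreasing. The constraint holds exactly at every blocklength. It is a binary counterpart of Costa's concavity of entropy power, and order $2$ covers the estimation bottleneck. The range of orders is sharp: the characterization fails for every $\beta>2$. For mutual information we also give a single-letter solution for every finite source and every degraded chain of channels.

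## I. Introduction

The Information Bottleneck (IB) [2] and the Privacy Funnel (PF) [3] ask how much, and how little, a representation $W$ of $X$ can reveal about a noisy version $Y$. Following Witsenhausen and Wyner [4], Hsu, Asoodeh, Salamatian and Calmon [1] treated them as the two boundaries of one planar set. They computed this set for one use of the binary symmetric channel (BSC), under mutual information, $\chi^2$-information and Arimoto information. They called the boundaries Mrs. and Mr. Gerber's Lemmas.

Coding theorems concern blocks of letters, and a representation may face many observers. The natural object is therefore the *information curve*
$$R_\beta(\rho)=\tfrac1n I_\beta(W;Y_\rho^n),\qquad 0\le\rho\le1,$$
where $I_\beta$ is Arimoto information and $I_1$ is mutual information. A bottleneck or funnel inequality relates two points of this curve. We ask for all the relations that it must satisfy.

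Let $\Gamma_\beta(s,\cdot)$ be the limiting curve when $W$ is $X^n$ with a random set of exactly $\lfloor n(1-s)/2\rfloor$ bits flipped. Our main result is that, for $1\le\beta\le2$, the information curves and their limits are exactly the functions
$$R(\rho)=\int_0^\rho \frac{\partial\Gamma_\beta}{\partial\rho}\big(s(r),r\big)\,dr,\qquad s:(0,1)\to[0,1]\ \text{nondecreasing}.\tag{1}$$
Consequently, every closed, blocklength-independent constraint on the values of such a curve follows from the monotonicity of $s$.

Sharp two-point comparisons are known. For $\beta=1$ they are Mrs. Gerber's Lemma [5] and the regularized funnel [6]. Rényi versions, with Hamming spheres as extremizers, were developed in [7]–[10]. These comparisons do not imply (1), even at three noise levels. For general sources, our question is the entropy characterization problem, solved for two channels in [11], [12, Ch. 15]. We solve it for any number of channels that form a degraded chain.

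The closest second-order results are Gaussian: Costa's inequality [13], the single-crossing property of the minimum mean square error [14], and its attainment by superposition codes [15]. Our treatment of mutual information uses layered binning as in [16], and monotonicity of extrinsic information as in [17]. The main new work is for $1<\beta\le2$, where there is no chain rule. There we split a second derivative into one-bit and two-bit terms, as in discrete Bochner arguments [18], after subtracting squares chosen to preserve sharpness on Hamming spheres.

Section II treats degraded chains. Section III defines the model curves, and Section IV states the complete lemmas. Proofs are in the Appendix.

## II. Geometric Properties

### A. Notation

Alphabets are finite and logarithms are natural. We write $H(\mathbf p)$ for the entropy of a probability vector and $h_b$ for the binary entropy function. The lower convex envelope of a function $\phi$ on the simplex is $\mathsf{vex}\,\phi$.

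### B. Geometry of a Degraded Chain

Fix a Markov chain $X\to Y_1\to\dots\to Y_k$ with $P_X=\mathbf q$. Let $\mathbf T_i$ be the channel from $X$ to $Y_i$, and let $Y_{k+1}$ be constant. For $n$ independent copies of the chain, define
$$\mathcal C_n=\Big\{\big(\tfrac1nI(W;Y_i^n)\big)_{i=1}^k:\ W\to X^n\to(Y_1^n,\dots,Y_k^n)\Big\}.$$
The set studied in [1] has $n=1$, $k=2$ and $Y_1=X$. Let $\mathcal C_*$ consist of the vectors $(R_1,\dots,R_k)$ such that, with $R_{k+1}=0$,
$$R_i-R_{i+1}=I(U_i;Y_i)-I(U_i;Y_{i+1}),\qquad 1\le i\le k,\tag{2}$$
for some Markov chain $U_k\to\dots\to U_1\to X\to Y_1\to\dots\to Y_k$.

**Theorem 1 (Degraded Chains).** For every $n$, $\mathcal C_n\subseteq\mathcal C_*$. Every point of $\mathcal C_*$ is a limit of points of $\mathcal C_n$ as $n\to\infty$.

*Proof.* See Appendix A.

### C. Dual Formulation

For one letter, a supporting hyperplane is found from one convex envelope [1], [4]. For long blocks, the envelopes are nested. Given real numbers $\lambda_1,\dots,\lambda_k$, put
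$$\phi_i(\mathbf p)=(\lambda_1+\dots+\lambda_i)\big(H(\mathbf T_i\mathbf p)-H(\mathbf T_{i+1}\mathbf p)\big),$$
$$\Phi_0=0,\qquad \Phi_i=\mathsf{vex}(\phi_i+\Phi_{i-1}).$$

**Corollary 1.**
$$\sup_{n,W}\ \frac1n\sum_{i=1}^k\lambda_iI(W;Y_i^n)=\sum_{i=1}^k\lambda_iH(\mathbf T_i\mathbf q)-\Phi_k(\mathbf q).$$

*Proof.* See Appendix A.

## III. From Bottleneck Problems to Curves

### A. Information Curves

From now on, bits take values in $\{\pm1\}$. The vector $Y_\rho^n$ is obtained by flipping each bit of $X^n$ independently with probability $(1-\rho)/2$. For any joint law of $(W,X^n)$, define
$$R_\beta(\rho)=\log2-\tfrac1nH_\beta(Y_\rho^n|W).$$
Here $H_1$ is conditional Shannon entropy, and for $\beta>1$
$$H_\beta(Y|W)=\frac{\beta}{1-\beta}\log\mathbb E\|P_{Y|W}\|_\beta.$$
For uniform $X^n$, this is the curve of the introduction.

Let $R^w$ be the curve of the single posterior $P_{X^n|W=w}$. For $\beta>1$, $R_\beta$ is the case $\theta=(\beta-1)/\beta$ of
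$$R(\rho)=\frac1{n\theta}\log\mathbb E\,e^{n\theta R^W(\rho)},\qquad\theta>0.\tag{3}$$
For uniform $X^n$, the choice $\theta=\beta-1$ gives
$$R(\rho)=\frac{\log\big(1+I_f(W;Y_\rho^n)\big)}{n(\beta-1)},$$
where $I_f$ is the $f$-information for $f(x)=x^\beta-1$. At $\beta=2$, $I_f$ is $\chi^2$-information. Our results cover every $\theta>0$.

### B. Gerber Curves

For $\beta=1$, put $\gamma_1(s,\rho)=s\operatorname{artanh}(\rho s)$. For $\beta>1$, put
$$a=\beta-1,\quad \mu=\frac\beta2,\quad\omega=1-\frac\beta2,\quad \rho=\tanh\frac t2,\quad L=\cosh t,$$
$$M(u)=\frac{\cosh\omega u}{\cosh\mu u},\qquad \sigma(u,t)=\frac{L\sinh\mu u+\sinh\omega u}{\sinh t\,\cosh\mu u}.$$
As $u$ runs through $[0,t]$, $M$ strictly decreases and $\sigma$ strictly increases from $0$ to $1$; see (7). Define
$$\gamma_\beta\big(\sigma(u,t),\rho\big)=\frac{\beta\,(1-M(u))}{2a\rho}.\tag{4}$$
For every $\beta\ge1$, $\gamma_\beta(s,\rho)$ is continuous and strictly increasing in $s\in[0,1]$.

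**Definition 1.** The *Gerber curve* of bias $s$ is $\Gamma_\beta(s,\rho)=\int_0^\rho\gamma_\beta(s,r)\,dr$. The class $\mathcal G_\beta$ consists of the functions (1). We call $s(\cdot)$ the *effective bias* of $R$.

Write $\mathcal S_n(s)$ for the set of vectors in $\{\pm1\}^n$ with exactly $\lfloor n(1-s)/2\rfloor$ negative entries.

**Lemma 1.**

(a) $\mathcal G_\beta$ is compact in the uniform norm. Its members whose effective bias is a step function are dense in it.

(b) If the effective bias takes the values $s_1,\dots,s_k$, then $R=\max_j\big(\Gamma_\beta(s_j,\cdot)-d_j\big)$ for constants with $\min_jd_j=0$.

(c) For $\beta>1$, the curve of the uniform law on $\mathcal S_n(s)$ converges uniformly to $\Gamma_\beta(s,\cdot)$.

*Proof.* See Appendix B.

## IV. Complete Mrs. and Mr. Gerber's Lemmas

### A. Mutual Information

**Theorem 2 (Complete Gerber Lemma).** Let $X^n$ be i.i.d. with mean $b\in[0,1]$. For every $n$ and $W$, the curve $R_1$ belongs to $\mathcal G_1$ and has effective bias at least $b$. Every such member of $\mathcal G_1$ is a uniform limit of these curves.

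*Proof.* See Appendix C.

### B. Arimoto and Estimation Bottlenecks

**Theorem 3 (Complete Arimoto–Gerber Lemma).** Let $1<\beta\le2$ and $\theta>0$. For every $n$ and every joint law of $(W,X^n)$, the curve (3) belongs to $\mathcal G_\beta$. Every member of $\mathcal G_\beta$ is a uniform limit of such curves with $X^n$ uniform.

*Proof.* See Appendices D–F.

The two theorems give the following extrapolation rule.

**Corollary 2.** Let $R$ be a curve in Theorem 2 or 3, and let $0\le\rho_1<\rho_2<\rho_3\le1$. Let $s\in[0,1]$ solve
$$R(\rho_2)-R(\rho_1)=\Gamma_\beta(s,\rho_2)-\Gamma_\beta(s,\rho_1).$$
Then
$$\Gamma_\beta(s,\rho_3)-\Gamma_\beta(s,\rho_2)\ \le\ R(\rho_3)-R(\rho_2)\ \le\ \Gamma_\beta(1,\rho_3)-\Gamma_\beta(1,\rho_2).\tag{5}$$
Both bounds are asymptotically attainable for a uniform source.

*Proof.* The effective bias is at least $s$ somewhere in $(\rho_1,\rho_2)$, so it lies in $[s,1]$ afterwards. For attainment, take it to be $s$ up to $\rho_2$, and then either $s$ or $1$. ∎

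For $\beta=1$, $\rho_1=0$ and $\rho_3=1$, the left inequality is Mrs. Gerber's Lemma. The right inequality is the long-block replacement for Mr. Gerber's Lemma.

The corollary is strictly stronger than all two-point constraints together. Take $\rho_1>0$, and assign biases $0$, $1$ and $1-\epsilon$ to $(0,\rho_1)$, $(\rho_1,\rho_2)$ and $(\rho_2,\rho_3)$. The resulting three values violate (5). For small $\epsilon$, however, any two of them lie on a member of $\mathcal G_\beta$.

Order $2$ has a simple Fourier form. Let $f$ be a nonzero, nonnegative function on $\{\pm1\}^n$, and put
$$k(\rho)=\frac{\sum_S|S|\,\rho^{2|S|}\hat f(S)^2}{n\sum_S\rho^{2|S|}\hat f(S)^2}.$$
For the law proportional to $f$, Parseval's identity gives $\rho R'(\rho)=2k(\rho)$. By (4), Theorem 3 then says that
$$\Big(\rho+\frac1\rho\Big)\sqrt{k(\rho)\big(1-k(\rho)\big)}\quad\text{is nondecreasing on }(0,1).\tag{6}$$

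### C. Orders Above Two

**Theorem 4.** For every $\beta>2$, the uniform closure of the information curves of the uniform source strictly contains $\mathcal G_\beta$.

*Proof.* See Appendix G.

The additional curves come from representations of parities of pairs of bits.

## V. Final Remarks

For $1\le\beta\le2$, one monotonicity law describes all asymptotic tradeoffs among the noise levels of a BSC. Among orders $\beta\ge1$, this is exactly the range in which the law holds. We have not described the larger class that arises for $\beta>2$. We also leave open orders below one, and Rényi analogues of Theorem 1 for other channels.

## Appendix

### A. Proofs of Theorem 1 and Corollary 1

Replace $Y_i$ by $(Y_i,\dots,Y_k)$. This changes none of the mutual informations, and it makes $Y_{i+1}$ a function of $Y_i$.

*Converse.* For $1\le l\le n$, let $U_{i,l}=(W,Y_i^{<l},Y_{i+1}^{>l})$. Then $U_{i+1,l}$ is a function of $U_{i,l}$, and $U_{1,l}\to X_l\to Y_{1,l}$. The chain rule and independence across letters give
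$$I(W;Y_i^n)-I(W;Y_{i+1}^n)=\sum_lI(W;Y_{i,l}\mid Y_i^{<l},Y_{i+1}^n)=\sum_lI(U_{i,l};Y_{i,l}\mid Y_{i+1,l}).$$
Choose $l$ uniformly and independently, and put $U_i=(l,U_{i,l})$. This gives (2).

*Achievability.* We may likewise assume that $U_{j+1}$ is a function of $U_j$, with $U_{k+1}$ constant. Generate the sequences $U_j^n$ memorylessly from $X^n$, and put $r_j=H(U_j|U_{j+1},Y_{j+1})$. By the Slepian–Wolf theorem [19] and Fano's inequality, there is a function $W_j$ of $U_j^n$, with at most $e^{nr_j+o(n)}$ values, such that
$$H(U_j^n\mid W_j,U_{j+1}^n,Y_{j+1}^n)=o(n).$$
Let $W=(W_1,\dots,W_k)$. We claim that for $1\le i\le k+1$,
$$\frac1nH(W|Y_i^n)\to\sum_{j<i}r_j+H(U_i|Y_i).$$
The upper bound holds because $W_i,\dots,W_k$ are functions of $U_i^n$. For the lower bound, put $l=\min(i,j+1)$ and note that
$$H(W_j\mid W_{j+1},\dots,W_k,Y_i^n)\ge H(W_j\mid U_{j+1}^n,Y_l^n)\ge nH(U_j\mid U_{j+1},Y_l)-o(n).$$
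Summing over $j$ proves the claim. The limits for $i+1$ and $i$ differ by $H(U_i|Y_{i+1})-H(U_i|Y_i)$, which is the right side of (2). ∎

*Corollary 1.* Let $\mathbf p_i=P_{X|U_i}$. Then $\mathbf q,\mathbf p_k,\dots,\mathbf p_1$ is a martingale, and every finitely supported martingale in the simplex starting at $\mathbf q$ arises this way. Summation by parts in (2) gives
$$\sum_i\lambda_iR_i=\sum_i\lambda_iH(\mathbf T_i\mathbf q)-\sum_i\mathbb E\phi_i(\mathbf p_i).$$
Since $\Phi_{i-1}$ is convex,
$$\mathbb E\Phi_i(\mathbf p_i)\le\mathbb E\phi_i(\mathbf p_i)+\mathbb E\Phi_{i-1}(\mathbf p_{i-1}),$$
where the last term is zero for $i=1$. Hence $\Phi_k(\mathbf q)\le\sum_i\mathbb E\phi_i(\mathbf p_i)$. Equality is approached by splitting $\mathbf q$ according to the envelope $\Phi_k$, splitting each resulting point according to $\Phi_{k-1}$, and so on. ∎

### B. The Tilted Law and the Proof of Lemma 1

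Let $\beta>1$, so that $\mu+\omega=1$ and $\mu-\omega=a$. For $|u|\le t$, put
$$N=a\sinh u+\sinh au,\qquad D_0=\cosh au-a\cosh u,\qquad D=\beta L+D_0.$$
Then $D\ge L+\cosh au>0$. Differentiation gives
$$M'=-\frac{N}{2\cosh^2\mu u},\qquad \sigma_u=\frac{D}{2\sinh t\cosh^2\mu u},\qquad \sigma_t=-\frac{\sinh\mu u+L\sinh\omega u}{\sinh^2t\,\cosh\mu u}.\tag{7}$$

For a law $p$ on $\{\pm1\}^n$, define
$$g(y)=\sum_xp(x)e^{t\langle x,y\rangle/2},\qquad \varphi(t)=\frac1{n\beta}\log\sum_yg(y)^\beta.$$
The curve of $p$ is $R=\log2+\frac\beta a\big(\varphi-\log(2\cosh\frac t2)\big)$. The *tilted law* of $(X,Y)$ is proportional to $p(x)e^{t\langle x,y\rangle/2}g(y)^{a}$. Its $Y$-marginal is proportional to $g^\beta$. Expectations involving $(X,Y)$ below refer to this law unless stated otherwise.

Let $y^i$ be $y$ with coordinate $i$ flipped, and put
$$\xi_i=e^{-tX_iY_i}=L-X_iY_i\sinh t,\qquad u_i=\log\frac{g(Y^i)}{g(Y)}\in[-t,t].$$
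Then
$$\mathbb E[\xi_i|Y]=e^{u_i},\qquad \mathbb E[\xi_i\xi_j|Y]=\frac{g(Y^{ij})}{g(Y)}\quad(i\ne j),\qquad \xi_i^2=2L\xi_i-1.\tag{8}$$
Given the other coordinates of $Y$, the variable $u_i$ takes two values $\pm u$, with probabilities $e^{\mp\mu u}/(2\cosh\mu u)$. Therefore
$$m(t):=\frac1n\sum_i\mathbb E\xi_i=\frac1n\sum_i\mathbb EM(u_i)\in[M(t),1].$$
Put $\Xi=\sum_i\xi_i$ and
$$V=\mathbb E\operatorname{Var}(\Xi|Y)+\beta\operatorname{Var}\big(\mathbb E[\Xi|Y]\big).$$
Direct differentiation gives $\varphi'=(L-m)/(2\sinh t)$ and $\varphi''=V/(4n\sinh^2t)$. Since $\rho\frac{d}{d\rho}=\sinh t\frac d{dt}$, we obtain
$$\rho R'(\rho)=\frac{\beta}{2a}(1-m),\qquad m'(t)\sinh t=Lm-1-\frac V{2n}.\tag{9}$$
In particular, $0\le R'\le\gamma_\beta(1,\cdot)$. A point mass attains the upper bound, so $\int_0^1\gamma_\beta(1,r)\,dr=\log2$. This integral has the same value for $\beta=1$.

*Parts (a) and (b).* Helly's selection theorem and dominated convergence give (a). For (b), choose $d_j$ so that $\Gamma_\beta(s_j,\cdot)-d_j$ agrees with $R$ on the $j$th step. By monotonicity, it lies below $R$ elsewhere. Evaluating at $0$ gives $\min_jd_j=0$.

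*Part (c).* By the method of types, $\varphi(t)$ converges to
$$\max\Big\{\tfrac t2\,\mathbb E[XY]+H(X|Y)+\tfrac1\beta H(Y)-H(X)\Big\},$$
where the maximum is over laws of two bits with $\mathbb EX=s$.

Choose $u$ with $\sigma(u,t)=s$, and a one-bit law $p$ with $g(1)/g(-1)=e^u$. By (8), its tilted law has $\mathbb EX=\sigma(u,t)=s$. For any law of two bits, two applications of Gibbs' inequality give
$$\mathbb E\big[\log p(X)+\tfrac t2XY\big]+H(X|Y)+\tfrac1\beta H(Y)\le\tfrac1\beta\log\sum_yg(y)^\beta,$$
with equality only for this tilted law. It is therefore the unique maximizer above.

The limit of $\varphi$ is thus a maximum of affine functions of $t$ with a unique maximizer. Its derivative is $\mathbb E[XY]/2=(L-M(u))/(2\sinh t)$. So the limiting curve has derivative $\gamma_\beta(s,\rho)$ on $(0,1)$. The curves vanish at $0$ and are equicontinuous by the bound after (9). Hence they converge uniformly to $\Gamma_\beta(s,\cdot)$. ∎

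### C. Proof of Theorem 2

Let
$$c(x)=\log2-h_b\Big(\frac{1-x}2\Big)=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)},$$
so that $\Gamma_1(s,\rho)=c(\rho s)$. Fix a grid $1=\rho_1>\dots>\rho_k>\rho_{k+1}=0$. The corresponding BSCs form a degraded chain. Put
$$\psi_i(s)=c(\rho_is)-c(\rho_{i+1}s)=\sum_{l\ge1}\frac{s^{2l}}{2l-1}\int_{\rho_{i+1}}^{\rho_i}r^{2l-1}dr.$$
These functions are even, convex, and strictly increasing on $[0,1]$.

The ratio of the $l$th coefficients of $\psi_i$ and $\psi_{i+1}$ increases with $l$, as one sees by dividing both by $\rho_{i+1}^{2l-1}$. A quotient of power series with positive coefficients and increasing coefficient ratios is increasing. Thus $\psi_i'/\psi_{i+1}'$ increases, and $\psi_i$ is a convex function of $\psi_{i+1}$.

By Theorem 1, $R_1(\rho_i)-R_1(\rho_{i+1})=\mathbb E\psi_i(S_i)$, where $S_i=\mathbb E[X|U_i]$. Define $s_i\in[0,1]$ by $\psi_i(s_i)=\mathbb E\psi_i(S_i)$. Two applications of Jensen's inequality give
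$$\psi_i(s_i)\ge\mathbb E\psi_i(S_{i+1})\ge\psi_i(s_{i+1}).$$
Similarly, $\psi_k(s_k)\ge\psi_k(b)$. Hence $s_1\ge\dots\ge s_k\ge b$, so $R_1$ agrees on the grid with a member of the stated class. Refining the grid and using compactness shows that $R_1$ belongs to that class.

Conversely, a member of the class has grid increments $\psi_i(s_i)$ with $s_1\ge\dots\ge s_k\ge b$. There is a martingale that starts at $b$ and takes values successively in $\{\pm s_k\},\dots,\{\pm s_1\},\{\pm1\}$. Use its successive histories as $U_k,\dots,U_1$, and its final value as $X$. Theorem 1 gives convergence on the grid. All the curves are nondecreasing and the target is continuous, so refining the grid gives uniform approximation. ∎

### D. Two Scalar Inequalities

In Appendices D and E, assume $1<\beta\le2$. Then $0<a\le1$, and
$$1-z^a\ge a(1-z)\quad(0<z\le1),\qquad \sinh au\le a\sinh u\quad(u\ge0).\tag{10}$$
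Fix $t$. For $|u|\le t$, define
$$F=\frac ND,\qquad B=2(\sinh\omega u+F\cosh\omega u),\qquad G=F\,\frac{\sinh\mu u+L\sinh\omega u}{\cosh\mu u}.$$
By (7),
$$M'=-F\sigma_u\sinh t,\qquad G=-F\sigma_t\sinh^2t.\tag{11}$$
Also put
$$A=\sinh u-\sinh au=2\sinh\omega u\cosh\mu u,$$
$$Q=\cosh u+\cosh au=2\cosh\omega u\cosh\mu u.$$
These functions satisfy
$$N'=aQ,\quad D'=-aA,\quad A+N=\beta\sinh u,\quad Q-D_0=\beta\cosh u,\quad AD_0+NQ=\beta\sinh\beta u.$$
Consequently,
$$v:=\frac{A+FQ}\beta=\frac{B\cosh\mu u}\beta=\sinh u-F(L-\cosh u)=\frac{\sinh\beta u+LA}D=-\frac{\sigma_t\sinh t}{\sigma_u}.\tag{12}$$

**Lemma 2.**

(a) $F$ is odd and increasing, with $|F|\le1$. If $-t\le u_-<u_+\le t$ and $z=e^{u_--u_+}$, then
$$F(u_+)-F(u_-)\le1-z^a+a(1-z).$$

(b) $G(u)=\widehat G(M(u))$ for a convex function $\widehat G$ on $[M(t),1]$.

*Proof.* (a) On $[0,t]$, $N$ increases, $D$ is nonincreasing, and $N\le L+\cosh au\le D$. This gives the first claims.

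By oddness, we may assume $|u_-|\le u_+$. Use subscripts $\pm$ for evaluation at $u_\pm$. Since $D_-\ge D_+$ and $F_+\le1$,
$$
\begin{aligned}
(F_+-F_-)D_-&\le N_+-N_-+D_--D_+\\
&=a(1-z)e^{u_+}+(1-z^a)e^{-au_-}\\
&\le\big(1-z^a+a(1-z)\big)\frac{e^{u_+}+e^{-au_-}}2.
\end{aligned}
$$
The last step uses (10) and $e^{u_+}\ge e^{-au_-}$. The final fraction is at most $L+\cosh au_-\le D_-$.

(b) Both $G$ and $M$ are even, and $M$ decreases on $[0,t]$. It suffices to show that $-G'/M'$ is nondecreasing on $(0,t)$. From (7), (11) and (12),
$$-\frac{G'}{M'}=\frac{vF'}F-\frac{\beta(L^2-1)}D+L.$$
Substituting $F'=a(Q+FA)/D$ and $\beta L=D-D_0$ gives
$$-\beta\frac{G'}{M'}=\Big(\frac{aAQ}N+D_0\Big)+\frac ZD+\frac{aNAQ}{D^2},\tag{13}$$
where
$$
\begin{aligned}
Z&=a(A^2+Q^2)-D_0^2+\beta^2\\
&=2a(1-a)\sinh^2u+(a\sinh u-\sinh au)N+2a\sinh^2au\\
&\qquad+2a\cosh u\cosh au+2a\cosh\big((1-a)u\big)+4a.
\end{aligned}
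$$
Each summand in the last expression is nonnegative and nondecreasing. The same holds for $N$, $A$, $Q$ and $1/D$. Hence the last two terms of (13) are nondecreasing.

For the first term, $r=\sinh(au)/\sinh u$ is nonincreasing, so $A/N=(1-r)/(a+r)$ is nondecreasing. The derivative of the first term is therefore at least
$$\frac{aAQ'}N-aA=\frac{a(1-a)A^2}N\ge0.\qquad∎$$

### E. The Variance Inequality

**Lemma 3.** For every law $p$ on $\{\pm1\}^n$,
$$V\ge2\sum_i\mathbb E\big[LM(u_i)-1+G(u_i)\big].$$

*Proof.* Put $c_{ij}=\operatorname{Cov}(\xi_i,\xi_j|Y)$ and $b_i=e^{\mu u_i}B(u_i)$. Since $B$ is odd, the conditional law of $u_i$ given after (8) shows that $\mathbb Eb_i=0$. Subtract from $V$ the two nonnegative quantities
$$\mathbb E\operatorname{Var}\Big(\sum_iF(u_i)\xi_i\,\Big|\,Y\Big),\qquad \beta\operatorname{Var}\Big(\sum_i\big(e^{u_i}-b_i/\beta\big)\Big).$$
This gives $V\ge\sum_{i,j}\mathbb ET_{ij}$, where
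$$T_{ij}=\big(1-F(u_i)F(u_j)\big)c_{ij}+e^{u_i}b_j+e^{u_j}b_i-\frac{b_ib_j}\beta.$$

*Diagonal terms.* By (8), $c_{ii}=2e^{u_i}(L-\cosh u_i)$. Conditional on the other coordinates of $Y$, the mean of $T_{ii}$ is
$$2(1-F^2)(L-\cosh u)M+\frac{2B\sinh u}{\cosh\mu u}-\frac{B^2}\beta.$$
By (12), $B/\beta=\big(\sinh u-F(L-\cosh u)\big)/\cosh\mu u$. The mean therefore equals
$$\frac{2(L-\cosh u)(\cosh\omega u+F\sinh\omega u)+2\sinh u\,(\sinh\omega u+F\cosh\omega u)}{\cosh\mu u}=2(LM-1+G).$$
It remains to prove that $\mathbb ET_{ij}\ge0$ for $i\ne j$.

*Reduction to two bits.* Fix the other $n-2$ coordinates of $Y$. Up to a positive constant,
$$g=\exp\big((hy_i+\tilde hy_j+Jy_iy_j)/2\big).$$
Then
$$u_i=-y_i(h+Jy_j),\qquad u_j=-y_j(\tilde h+Jy_i),\qquad c_{ij}=\frac{2y_iy_j\sinh J}{g^2}.$$
In particular, $|h\pm J|\le t$ and $|\tilde h\pm J|\le t$. The conditional mean of $T_{ij}$ is a positive multiple of
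$$
\begin{aligned}
T:=\sum_{y_i,y_j}g^\beta T_{ij}
={}&2\sinh J\sum_{y_i,y_j}g^{-2\omega}\big[y_iy_j-F(h+Jy_j)F(\tilde h+Jy_i)\big]\\
&+2\sinh J\sum_{y=\pm1}y\big[e^{-\omega hy}B(\tilde h+Jy)+e^{-\omega\tilde hy}B(h+Jy)\big]\\
&-\frac1\beta\sum_{y_i,y_j}y_iy_je^{-\mu Jy_iy_j}B(h+Jy_j)B(\tilde h+Jy_i).
\end{aligned}
$$
By relabeling $y_j$, we may assume $J\ge0$. By continuity, it suffices to treat $J>0$ and $\beta<2$.

Put $C=\cosh\omega J$, $S=\sinh\omega J$ and $\tau=\tanh\omega h$. Write
$$F(h\pm J)=F_0\pm F_1,\qquad B(h\pm J)=2\cosh(\omega h)\,(B_0\pm B_1).$$
With $\kappa=1+\tau F_0$, the addition formulas give
$$B_0=(\tau+F_0)C+\tau F_1S,\qquad B_1=\kappa S+F_1C.$$
Tildes denote the same quantities with $\tilde h$ in place of $h$. Evaluating the sums gives
$$\widehat T:=\frac T{8\cosh\omega h\cosh\omega\tilde h}=\Omega\sinh J-\frac2\beta\big(B_1\tilde B_1\cosh\mu J-B_0\tilde B_0\sinh\mu J\big),$$
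where
$$
\begin{aligned}
\Omega={}&C\tau\tilde\tau-S-C(F_0-\tilde\tau F_1)(\tilde F_0-\tau\tilde F_1)+S(F_1-\tilde\tau F_0)(\tilde F_1-\tau\tilde F_0)\\
&+B_1+\tilde B_1-\tau\tilde B_0-\tilde\tau B_0\\
={}&\frac{B_1\tilde B_1-F_1\tilde F_1}S-\frac{B_0\tilde B_0+\tau\tilde\tau F_1\tilde F_1}C.
\end{aligned}
$$
The second equality follows by expansion, using $C^2-S^2=1$. Hence
$$\widehat T=K_1B_1\tilde B_1-K_0B_0\tilde B_0-\Big(\frac1S+\frac{\tau\tilde\tau}C\Big)F_1\tilde F_1\sinh J,\tag{14}$$
where
$$K_1=\frac{\sinh J}S-\frac2\beta\cosh\mu J,\qquad K_0=\frac{\sinh J}C-\frac2\beta\sinh\mu J=\frac{a\sinh J-\sinh aJ}{\beta C}\ge0.$$

*Positivity.* By Lemma 2(a), $F_1\ge0$. The numbers $\tau$ and $F_0$ have the sign of $h$ and absolute value at most $1$. Thus $\kappa\ge1$ and $|\tau+F_0|\le\kappa$, so $|B_0|\le\kappa C+F_1S$. The same holds with tildes.

Use these bounds and $\tau\tilde\tau\le1$ in (14), and collect terms. With $z=e^{-2J}$, we obtain
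$$2\beta e^{-\mu J}\widehat T\ge c_0\kappa\tilde\kappa+c_1(\kappa\tilde F_1+\tilde\kappa F_1)+c_2F_1\tilde F_1,$$
where
$$
\begin{aligned}
c_0&=2\beta e^{-\mu J}(K_1S^2-K_0C^2)=1-z^a-a(1-z),\\
c_1&=2\beta e^{-\mu J}SC(K_1-K_0)=1-z^a+a(1-z),\\
c_2&=2\beta e^{-\mu J}\Big(K_1C^2-K_0S^2-\frac{\sinh J}S-\frac{\sinh J}C\Big)=c_0-4.
\end{aligned}
$$
By (10), $c_0\ge0$. By Lemma 2(a), $2F_1\le c_1$ and $2\tilde F_1\le c_1$. Therefore
$$2\beta e^{-\mu J}\widehat T\ge F_1(c_1-2\tilde F_1)+\tilde F_1(c_1-2F_1)\ge0.\qquad∎$$

### F. Proof of Theorem 3

*Converse.* For a single law $p$, combine (9), Lemma 3, Lemma 2(b) and Jensen's inequality to obtain
$$m'(t)\sinh t\le-\frac1n\sum_i\mathbb EG(u_i)\le-\widehat G(m).\tag{15}$$

For the curve (3), let $m_w$ belong to the posterior given $W=w$. Let $m$ be the average of the $m_w$ with weights proportional to $P_W(w)e^{n\theta R^w}$. The first identity in (9) still holds. Under these weights,
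$$m'=\mathbb E\,m_W'+n\theta\operatorname{Cov}\Big(m_W,\frac{dR^W}{dt}\Big).$$
The covariance is nonpositive, since $dR^w/dt$ is a decreasing affine function of $m_w$. By convexity of $\widehat G$, the inequality $m'\sinh t\le-\widehat G(m)$ also holds for the average.

If every posterior is uniform, then $R=0$. Otherwise $m(t)<1$ for all $t>0$, because the channel matrix is invertible. Define the differentiable function $\bar u(t)\in(0,t]$ by $M(\bar u(t))=m(t)$. Then
$$M'(\bar u)\,\bar u'\sinh t+G(\bar u)\le0.$$
By (11), this is
$$-F(\bar u)\sinh^2t\ \frac d{dt}\sigma(\bar u(t),t)\le0.$$
Since $F(\bar u)>0$, the function $s(\rho)=\sigma(\bar u(t),t)$ is nondecreasing. By (4) and (9), $R'(\rho)=\gamma_\beta(s(\rho),\rho)$. Finally, $R(0)=0$, so $R\in\mathcal G_\beta$.

*Achievability.* By Lemma 1, it suffices to approximate $\max_{j\le k}\big(\Gamma_\beta(s_j,\cdot)-d_j\big)$, where $\min_jd_j=0$. Let $p$ be the mixture of the uniform laws on $\mathcal S_n(s_j)$, with weights proportional to $e^{-nad_j/\beta}$.

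A law with curve $R$ has an output density of $L^\beta$ norm $e^{naR/\beta}$ with respect to the uniform measure. The norm of a sum of $k$ nonnegative functions lies between their largest norm and $k$ times that norm. By Lemma 1(c), the curve of $p$ therefore converges uniformly to the target.

Let $X^n$ be uniform, and let $W$ be its coordinatewise product with an independent sample from $p$. Every posterior is a translate of $p$, so (3) is the curve of $p$ for every $\theta$. ∎

### G. Proof of Theorem 4

The achievability argument in Appendix F applies to every $\beta>1$. It remains to construct a limiting curve outside $\mathcal G_\beta$.

Let $n$ be even. Choose a law $p$ under which the vector of pair products $(x_{2i-1}x_{2i})_i$ is uniform on $\mathcal S_{n/2}(\epsilon)$. Let the odd coordinates be uniform and independent of that vector. Realize $p$ by a representation as in Appendix F.

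After the channel, the odd coordinates remain uniform and independent of the pair products. The pair products pass through a BSC of correlation $\rho^2$. By Lemma 1(c), the limiting curve is
$$R(\rho)=\tfrac12\Gamma_\beta(\epsilon,\rho^2).$$

Define the continuous function $s_\epsilon$ on $(0,1)$ by $R'(\rho)=\gamma_\beta(s_\epsilon(\rho),\rho)$. Since $\rho R'(\rho)=\rho^2\gamma_\beta(\epsilon,\rho^2)$, the pairs $(s_\epsilon(\rho),\rho)$ and $(\epsilon,\rho^2)$ have the same parameter $u$ in (4). As $u\to0$,
$$\sigma(u,t)=\frac{1+a\rho^2}{2\rho}\,u+O(u^3).$$
It follows that
$$\lim_{\epsilon\to0}\frac{s_\epsilon(\rho)}\epsilon=\frac{\rho(1+a\rho^2)}{1+a\rho^4}.$$
The right side has derivative $(2-\beta)/\beta<0$ at $\rho=1$. Fix two points below $1$ between which it decreases. For small $\epsilon$, $s_\epsilon$ is also smaller at the second point than at the first. Hence $R\notin\mathcal G_\beta$. ∎
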